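# On the Provable Optimality of the Edge of Chaos in Reservoir Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** An echo state network is a random recurrent network in which only a linear readout is trained. The edge-of-chaos hypothesis says that such a network computes best when its Lyapunov exponent $\Lambda$ is zero. The evidence so far consists of simulations and mean-field calculations, which do not all agree. We prove the hypothesis for the sample complexity of its classical benchmark, delayed parity, in wide tanh networks with shared Gaussian weights:

1. At a fixed input strength $\sigma$, the number of samples needed grows exponentially in the delay $T$. As $\sigma\to0$, we determine the exponent by matching upper and lower bounds. It is an explicit function of $\Lambda$ whose only minimum is at $\Lambda=0$.
2. When the parameters may depend on $T$, with $\sigma\ge T^{-O(1)}$, polynomially many samples suffice if and only if $|\Lambda|+\sigma=O(\log T/T)$. For networks without bias, $\sigma^{4/3}$ replaces $\sigma$ in this condition. When it holds, SGD succeeds at polynomial width.

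## 1 Introduction

In reservoir computing, a fixed random dynamical system turns a sequence into a feature vector, and a linear function of that vector is fitted to the labels. The standard reservoir is the echo state network [Jaeger, 2001]. On an input $x=(X_1,\dots,X_L)$ it computes

$$h_0=0,\qquad h_l=\phi(g\mathbf Wh_{l-1}+\sigma\mathbf aX_l+\beta\mathbf b)\in\mathbb R^m,\qquad \phi=\tanh. \tag{1}$$

All weights are independent, with $W_{ij}\sim N(0,1/m)$ and $a_i,b_i\sim N(0,1)$. The main design choice is the gain $g$. Perturbations of the state die out when $g$ is small and grow when $g$ is large. The boundary, where the Lyapunov exponent $\Lambda$ vanishes, is called the edge of chaos. The idea that it is the best place to compute goes back to Langton [1990]. For random recurrent networks, the following is known:

- *In simulations, the ability to compute parities of delayed input bits peaks near the edge [Bertschinger and Natschläger, 2004]. Similar peaks occur in other reservoirs [Legenstein and Maass, 2007; Boedecker et al., 2012], but not in all [Carroll, 2020].*
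- *In mean-field calculations, the lifetime of an infinitesimal signal diverges at the edge [Toyoizumi and Abbott, 2011]. With a finite input, measures of linear memory peak before the edge [Schuecker et al., 2018; Haruna and Nakajima, 2019].*
- *There are rigorous capacity and risk bounds for reservoirs [Gonon et al., 2020a,b], but they do not locate the best gain.*

Two gaps remain.

- To our knowledge, no theorem shows that a random reservoir at the edge learns from fewer samples than those on either side. Such a theorem needs lower bounds in both phases, and they must hold however the readout is regularized.
- The input itself moves the edge [Molgedey et al., 1992] and overwrites the memory. It is unclear whether the edge keeps any special role in a driven network.

We take uniform inputs $X_l\in\{\pm1\}$ and the targets $\chi_S(x)=\prod_{l\in S}X_l$, with delay $T=L-\min S$. We ask:

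- For a given input strength, **which gain minimizes the number of samples** needed at long delays?
- For which parameters is this number **polynomial in $T$**?

Our starting point is an idea of Wang, Shen, Hu and Cao [2021]. They train a weakly driven ReLU RNN and observe that the states produced by different inputs become aligned. Because of this degeneracy, the constant term of the backward correlation decays only polynomially. Positive definiteness then lets them discard the other terms. We compute this constant term throughout the phase diagram of (1), and we prove a converse: near the edge, the discarded terms do not change the rate of decay to leading order.

**Our Result.**

**Theorem 1 (Informal).** *Let $\beta>0$, and let $\sigma$ be small with $\Lambda=O(\sigma)$. The number of samples that a wide reservoir needs for a fixed parity at a long delay $T$ is*
$$\exp\Big((1+o(1))\,T\sqrt{4\Lambda^2+\gamma_e^2}\Big),$$
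*where $\gamma_e$ is an explicit constant times $\sigma$. Gains farther from the edge are worse. A cubic law with $\gamma_e\asymp\sigma^{4/3}$ holds when $\beta=0$. In both cases $\Lambda=0$ is asymptotically optimal, and polynomial learnability is equivalent to $|\Lambda|+\gamma_e=O(\log T/T)$.*

**Contribution.**

- *We prove that **the edge of chaos minimizes the sample complexity exponent**. This holds up to a constant factor for every $\sigma\le1$, and with the sharp constant as $\sigma\to0$.*
- *We give a **necessary and sufficient condition for polynomial learnability**. It shows that being at the edge is not enough, since the input must also be weak.*
- *We control the correlation dynamics in the **hyperbolic metric**, in which they never expand. This handles the ordered and chaotic phases together, and it gives a kernel limit at polynomial width in both.*

**Notation.** We fix $\beta\ge0$ and a compact interval $I\subset(0,\infty)$ that contains the edge gains defined in Section 2.1. Throughout, $g\in I$ and $0<\sigma\le1$. The positive constants $c,C,C_0,\dots$, and those hidden in $\asymp$, depend only on $\beta$ and $I$. The variable $Z$ is standard normal. Inner products and norms of functions refer to the uniform measure on $\{\pm1\}^L$, and $\hat f(S)=\langle f,\chi_S\rangle$.

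## 2 Preliminaries

### 2.1 Order, Chaos and Memory

Lemma 12 shows that the objects in this section are well defined. Put $M_j(t)=\mathbb E\,\phi^{(j)}(\sqrt tZ)^2$. The stationary variance $q$ and the Lyapunov exponent are given by

$$q=\sigma^2+\beta^2+g^2M_0(q),\qquad \omega=g^2M_1(q),\qquad \Lambda=\tfrac12\log\omega .$$

For centered jointly Gaussian $z,z'$ with variances $q$ and covariance $r$, let

$$\Psi(r)=\beta^2+g^2\,\mathbb E\,\phi(z)\phi(z').$$

In an infinitely wide network, two trajectories with the same input have a covariance that evolves by $r\mapsto\sigma^2+\Psi(r)$. This map fixes $q$ and has slope $\omega$ there. Thus $\Lambda$ is the usual infinite-width Lyapunov exponent of the driven network [Molgedey et al., 1992; Wainrib and Galtier, 2016]. For each $\sigma$, exactly one gain has $\Lambda=0$. We call it the *edge gain*.

Let $r_*$ be the fixed point of $\Psi$ in $[0,q)$, and define

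$$D=q-r_*,\qquad \psi(y)=\Psi(r_*+y)-r_*=\sum_{j\ge1}\psi_jy^j,\qquad \rho=\psi_1,\qquad\gamma=-\log\rho .$$

The coefficients $\psi_j$ are nonnegative, and $\psi(D)=D-\sigma^2$. The number $\rho^T$ is the constant term of the backward correlation over $T$ steps.

Let $k=2$ if $\beta>0$, and $k=3$ if $\beta=0$. This is the order of the first nonlinear term of $\psi$. Let $q_c$ solve $q_c-M_0(q_c)/M_1(q_c)=\beta^2$, and put $\kappa=M_k(q_c)/(k!\,M_1(q_c))$. We define $\gamma_e=\gamma_e(\sigma)$ by

$$\gamma_e^k=\frac{k^k}{(k-1)^{k-1}}\,\kappa\,\sigma^{2k-2}. \tag{2}$$

**Example 2.1.** With a bias, $\gamma_e=\sigma\sqrt{2M_2(q_c)/M_1(q_c)}$. Without one, $q_c=0$ and $\kappa=2/3$, so $\gamma_e=(9/2)^{1/3}\sigma^{4/3}$.

### 2.2 Concept Class

A task is a nonempty set $S\subset[L]$, with label $\chi_S(x)$. Its size, delay and spread are

$$N=|S|,\qquad T=L-\min S,\qquad l_0=\max S-\min S .$$

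When $\beta=0$ we require $N$ to be odd, because $h_L$ is then an odd function of $x$. When $L$ varies, we keep the delays $\{L-l:l\in S\}$ fixed. The earlier inputs then serve as the usual washout period.

### 2.3 Results on Positive Definite and Holomorphic Functions

**Proposition 2.1.** *The functions on $\{\pm1\}^L$ with nonnegative Fourier coefficients are closed under sums, products and pointwise limits. For such functions and disjoint sets $S_i$, we have $\widehat{f_1\cdots f_k}(S_1\cup\dots\cup S_k)\ge\prod_i\hat f_i(S_i)$.*

This holds because multiplying functions convolves their coefficients.

For a differentiable map $F:(-1,1)\to(-1,1)$, the hyperbolic derivative is

$$F^\#(\xi)=|F'(\xi)|\,\frac{1-\xi^2}{1-F(\xi)^2}.$$

It obeys the chain rule, and $|F'(\xi)|\le F^\#(\xi)/(1-\xi^2)$.

**Proposition 2.2 (Schwarz–Pick).** *If $F$ extends to a holomorphic map of the open unit disc into itself, then $F^\#\le1$.*

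## 3 Main Results

Let $\varphi(x)=h_L(x)/\sqrt m$. A readout $v\in\mathbb R^m$ predicts $f_v=\langle v,\varphi(\cdot)\rangle$, and the loss of a predictor is $\mathcal L(f)=\|f-\chi_S\|^2$. The training inputs $x_1,\dots,x_n$ are independent and uniform.

> **Algorithm 1: Training the readout with SGD**
> Set $v_0=0$.
> For $t=1,\dots,n$, set $v_t=v_{t-1}-\frac12\big(f_{v_{t-1}}(x_t)-\chi_S(x_t)\big)\varphi(x_t)$.
> Output $\bar v=\frac1n\sum_{t=0}^{n-1}v_t$.

Our lower bounds apply to the *span oracle*. It knows the target, and it chooses the best $v\in\operatorname{span}\{\varphi(x_i)\}$ and the best intercept. It therefore does at least as well as ridge regression with any penalty, minimum-norm interpolation, or gradient descent from zero with any loss and any step sizes.

We define two sample complexities, with expectations taken over the weights and the sample.

- $n_{\rm SGD}$ is the least $n$ with $\limsup_{L\to\infty}\limsup_{m\to\infty}\mathbb E\mathcal L(f_{\bar v})\le1/2$.
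- $n_{\rm span}$ is the same quantity for the span oracle, with lower limits in place of upper limits.

Clearly $n_{\rm span}\le n_{\rm SGD}$. Now fix a pattern of bits, shift it to delay $T$, and set

$$\mathcal E^-=\liminf_{T\to\infty}\frac{\log n_{\rm span}}T,\qquad \mathcal E^+=\limsup_{T\to\infty}\frac{\log n_{\rm SGD}}T .$$

For $u\in\mathbb R$, let $G(u)$ be the unique solution of

$$\Big(G-\frac{2u}{k-1}\Big)^{k-1}(G+2u)=1 \tag{3}$$

for which both brackets are positive. For $k=2$ this is $G(u)=\sqrt{1+4u^2}$. The $k$ factors in (3) have arithmetic mean $G$. Hence **$G(u)\ge1$, with equality only at $u=0$**.

**Theorem 2.** *Fix a pattern and write $u=\Lambda/\gamma_e$.*

*(a) For all $g\in I$ and $\sigma\in(0,1]$,*
$$c\,\frac{1+|u|}{\log(2+|u|)}\le\frac{\mathcal E^-}{\gamma_e}\le\frac{\mathcal E^+}{\gamma_e}\le C(1+|u|).$$

*(b) Let $\sigma\to0$, and let $g$ vary so that $u\to u_0\in\mathbb R$. Then both $\mathcal E^-/\gamma_e$ and $\mathcal E^+/\gamma_e$ converge to $G(u_0)$.*

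*In particular, the smallest exponent over all gains in $I$ is $(1+o(1))\gamma_e$. A choice of gains attains it if and only if $\Lambda=o(\gamma_e)$.*

**Remark 3.1.** The common rule of setting the spectral radius to one does not attain this optimum. For $\beta=0$ and $g=1$, the expansions $M_0(q)=q-2q^2+O(q^3)$ and $M_1(q)=1-2q+O(q^2)$ give $\Lambda\sim-\sigma/\sqrt2$. Then $u\to-\infty$, and the exponent exceeds the optimal one by an unbounded factor.

For statements at finite size, call $(L,m)$ *$\epsilon$-large* if

$$L\ge C_0\sigma^{-2}\log\frac2{\sigma\epsilon},\qquad m\ge(2L/\epsilon)^{C_0}.$$

Here $0<\epsilon\le1$, and $C_0$ is fixed in Appendix E.

**Theorem 3.** *Fix $N$. For each large $T$, choose a task of size $N$ and delay $T$, a gain $g\in I$, and an input strength $T^{-O(1)}\le\sigma\le1$. The following are equivalent as $T\to\infty$.*

1. *$|\Lambda|+\gamma_e=O(\log T/T)$.*
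2. *There is a polynomial $P$ such that, for every $\delta\in(0,1)$, Algorithm 1 with $n=\lceil P(T)/\delta\rceil$ has expected loss at most $\delta$ whenever $L>T$ and $(L,m)$ is $(1/n)$-large.*
3. *$n_{\rm span}\le T^{O(1)}$.*

**Remark 3.2.** In statement 2, the width, the sequence length and the number of steps can all be polynomial in $T$. The bits of $S$ may be spread over the whole delay.

**Remark 3.3.** There is also a lower bound at polynomial width. Suppose that $(|\Lambda|+\gamma_e)T/\log T\to\infty$, and let $1\le V\le T^{O(1)}$. Apply Theorems 4(b), 7 and 9(a) with $\epsilon=1/(V^2T)$. They show that, for every $\epsilon$-large $(L,m)$, the best readout of norm at most $V$ has expected loss $1-o(1)$. This holds however the readout is found.

## 4 Sketch Proof of the Main Theorems

For two inputs $x,x'$, write $s_l=X_lX_l'$ and define

$$y_0=0,\qquad y_l=\sigma^2s_l+\psi(y_{l-1}),\qquad K(x,x')=\frac{r_*-\beta^2+\psi(y_L)}{g^2}. \tag{4}$$

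By induction, $|y_l|\le D$. The kernel $K$ depends only on $s=(s_1,\dots,s_L)$, so

$$K(x,x')=\sum_{S\subset[L]}\lambda_S\,\chi_S(x)\chi_S(x').$$

Proposition 2.1 gives $\lambda_S\ge0$. We first reduce learning to these eigenvalues.

**Theorem 4.** *Let $(L,m)$ be $\epsilon$-large.*

*(a) If $\epsilon\le1/n\le\lambda_S$, then $\mathbb E\mathcal L(f_{\bar v})\le6/(n\lambda_S)$.*

*(b) For every $V>0$, $\ \mathbb E\sup_{\|v\|\le V}\langle f_v,\chi_S\rangle^2\le V^2(\lambda_S+\epsilon)$.*

*(c) Let $\mathcal A$ be a family of nonempty sets $U$ with $|U|\le N'$ and $\lambda_U\ge\lambda_*$. Suppose that $|\mathcal A|\ge C_13^{N'}n\log(2n)$, $\lambda_S\le\lambda_*/20$ and $\epsilon\le\lambda_*/100$. Then the span oracle has expected loss at least $3/4$.*

Estimating the eigenvalues leads to the following bounds.

**Theorem 5.** *There is a rate $\underline\gamma\ge\max\{c\gamma,\ \gamma-C\gamma^{3/2}\}$ such that every task satisfies*

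$$n_{\rm SGD}\le(C/\sigma^2)^Ne^{\gamma(T+l_0)},\qquad \log\big(n_{\rm span}\log (2n_{\rm span})\big)\ge\frac{\underline\gamma T}\zeta-\log\frac{C(T+1)}{\sigma^5},$$

*where*
$$\zeta=1+\frac{C\log(2+\gamma/\gamma_e)}{\log(2+1/\gamma)}.$$

### 4.1 Calculation of the Kernel

#### 4.1.1 Forward Correlation

Let $K_m(x,x')=\langle\varphi(x),\varphi(x')\rangle$.

**Theorem 6.** *If $(L,m)$ is $\epsilon$-large, then $\mathbb E\,(K_m(x,x')-K(x,x'))^2\le\epsilon^2$. The expectation is over the weights and independent uniform $x,x'$.*

#### 4.1.2 Backward Correlation

The sensitivity of $y_L$ to an input at delay $T$ is governed by the backward correlation $\prod_{l=L-T}^{L-1}\psi'(y_l)$. Setting every $s_l$ to zero gives its constant term $\rho^T$. The next two theorems compare $\lambda_S$ with this term.

**Theorem 7.** *There is a rate $\underline\gamma\ge\max\{c\gamma,\gamma-C\gamma^{3/2}\}$, independent of $S$ and $L$, such that $\lambda_S\le C(T+1)e^{-\underline\gamma T}$ for every task of delay $T$.*

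**Theorem 8.** *(a) Every task has $\lambda_S\ge(c\sigma^2)^Ne^{-\gamma(T+l_0)}$.*

*(b) Let $d\ge2$, $j\ge1$ and $L\ge2dj$. There are $\binom d{k-1}^j$ sets $U$ of size $1+(k-1)j$ with*
$$\lambda_U\ge c\sigma^2\nu^j,\qquad \nu=d\,\psi_k\,\sigma^{2k-2}\rho^{2kd}.$$

**Remark 4.1.** In the chaotic phase a factor $\psi'(y_l)$ can be as large as $\omega>1$. Bounding each factor by its maximum would give no decay in Theorem 7, and it would require exponential width in Theorem 6. Proposition 2.2 avoids both losses.

#### 4.1.3 Proof of Theorems 2 and 3

It remains to compare $\gamma$ with $\Lambda$.

**Theorem 9.** *(a) $\gamma\asymp|\Lambda|+\gamma_e$.*

*(b) If $\sigma\to0$ and $\Lambda/\gamma_e\to u_0\in\mathbb R$, then $\gamma/\gamma_e\to G(u_0)$.*

**Proof of Theorem 2.** Letting $T\to\infty$ in Theorem 5 gives $\underline\gamma/\zeta\le\mathcal E^-\le\mathcal E^+\le\gamma$. By Theorem 9(a), $\gamma/\gamma_e\asymp1+|u|$, and so $\zeta\le C\log(2+|u|)$. This proves (a).

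In (b), the ratio $\gamma/\gamma_e$ is bounded and $\gamma\to0$. Hence $\zeta\to1$ and $\underline\gamma\ge(1-o(1))\gamma$, and Theorem 9(b) gives the limit.

For the last assertion, pass to subsequences on which $u$ converges in $[-\infty,\infty]$. Use (b) for finite limits and (a) for infinite ones. The edge gain has $u=0$. ∎

**Proof of Theorem 3.** Under statement 1, Theorem 9(a) gives $\gamma T=O(\log T)$. Since $l_0\le T$, Theorem 8(a) gives $\lambda_S\ge T^{-O(1)}$ uniformly in $L$. Theorem 4(a) then gives statement 2. Taking $\delta=1/2$ gives statement 3.

Under statement 3, Theorem 5 gives $\gamma T=O(\zeta\log T)$. The assumption on $\sigma$ gives $\gamma/\gamma_e\le T^{O(1)}$, so $\zeta=O(\log T)$. Therefore $\gamma=O(\log^2T/T)$. Inserting this bound into the definition of $\zeta$ gives $\zeta=O(1)$. Thus $\gamma=O(\log T/T)$, which is statement 1 by Theorem 9(a). ∎

## 5 Discussion

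The proof of Theorem 9 explains why the optimum lies at the edge. The fluctuating part of a pre-activation has variance $D$. At each step its linear trace of the past is lost in two ways:

1. A fraction $p=\sigma^2/D$ is replaced by new input.
2. A fraction $\alpha\approx\psi_kD^{k-1}$ is moved into nonlinear terms.

Near the edge,
$$\gamma\approx p+\alpha,\qquad 2\Lambda\approx(k-1)\alpha-p,\qquad p^{k-1}\alpha\approx\kappa\sigma^{2k-2}.$$
Changing the gain trades one loss against the other while the last product stays fixed. By the inequality of arithmetic and geometric means, the total loss is smallest when $p=(k-1)\alpha$. This is the condition $\Lambda=0$.

The result does not contradict Schuecker et al. [2018] or Haruna and Nakajima [2019]. Their memory capacities add up linear recall over all delays. We measure the cost of one long delay, and the two criteria need not select the same gain.

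Theorem 8 follows the method of Wang et al. [2021]: keep the constant term and discard the rest by positive definiteness. That method only proves that targets can be learned. The converse needs Theorem 7, and it needs one further step, because a small eigenvalue alone does not prevent learning. A weakly regularized readout can amplify it. Theorem 8(b) excludes this by producing many other parities with larger eigenvalues, which a readout built from few samples cannot all cancel.

## 6 Related Work

**Mean-field theory of memory.** The factor $\rho$ is known from mean-field calculations. Without bias it equals $g^2(\mathbb E\phi')^2$, which governs linear memory in Toyoizumi and Abbott [2011] and Haruna and Nakajima [2019]. The corresponding depth scale for feedforward networks is due to Schoenholz et al. [2017]. Chen et al. [2018] studied it for RNNs with untied weights and noted that decorrelated inputs destroy its divergence. Our contribution is to prove that it determines the sample complexity and to locate its optimum. Mayer [2014] studied slow forgetting in specially designed critical reservoirs.

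**Kernel limits of recurrent networks.** Recurrent kernels were introduced by Hermans and Schrauwen [2012]. Yang [2019] established limits with shared weights at fixed length, and Agazzi et al. [2026] give quantitative versions. Dong et al. [2020] bound the error for resampled weights through a Lipschitz constant. Seleznova [2026] determines how long the limit remains valid for linear recurrences.

**Tools.** The Gram–Schmidt conditioning in Appendix E follows Bolthausen [2014], Allen-Zhu et al. [2019] and Wang et al. [2021]. Hermite expansions of network kernels and their spectra on the cube appear in Daniely et al. [2016] and Yang and Salman [2019]. Recentering $\Psi$ at $r_*$ is the Harris–Sevastyanov transformation from branching processes [Athreya and Ney, 1972]. Weighting a local contraction factor by a drift function follows Steinsaltz [1999].

## 7 Conclusion and Future Work

For delayed parities in wide echo state networks, the edge of chaos asymptotically minimizes the sample complexity exponent. Polynomial learnability holds exactly in a shrinking window around the weakly driven edge.

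The results have three limitations. The sharp constant is obtained only as $\sigma\to0$, and we do not claim that the minimizer at fixed $\sigma$ has $\Lambda$ exactly zero. The lower bounds concern over-parameterized reservoirs, so they leave open narrow reservoirs with readouts of very large norm. The inputs are binary and the training sequences are independent. It would be useful to treat continuous inputs and training along a single stream.

# Supplementary Materials

## A Flowchart of the Proofs

```
Lemmas 12, 13      --> Theorem 6 --(Lemma 11)--> Theorem 4 --+
Lemmas 12, 13, 14  --> Theorem 7 ----------------------------+--> Theorem 5
Prop. 2.1, Lemma 12 -> Theorem 8 ----------------------------+        |
Lemma 12           --> Theorem 9 ----------------------------+        v
                           +---------------------------------> Theorems 2, 3
```

## B Some Probability Lemmas

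We use two published results. The first is Bonami's inequality [O'Donnell, 2014, Chapter 9]: a polynomial $Q$ of degree at most $N'$ on the cube satisfies $\mathbb EQ^4\le9^{N'}(\mathbb EQ^2)^2$. The second is the following.

**Theorem 10** [Vershynin, 2012, Theorem 5.62]. *Let $\mathbf A$ be an $M\times n$ matrix with $M\ge n$. Suppose that its columns $A_i$ are independent, that $\mathbb EA_iA_i^T=\mathrm{Id}$, and that $\|A_i\|=\sqrt M$. Put $\iota=\frac1M\mathbb E\max_i\sum_{i'\ne i}\langle A_i,A_{i'}\rangle^2$. Then*
$$\mathbb E\big\|M^{-1}\mathbf A^T\mathbf A-\mathrm{Id}\big\|\le C\sqrt{\iota\log n/M}.$$

**Lemma 11.** *Let $\mathcal A$ consist of at least $C_13^{N'}n\log(2n)$ sets of size at most $N'$, where $C_1$ is a large absolute constant. With probability at least $0.9$, every $t\in\mathbb R^n$ satisfies*
$$\sum_{U\in\mathcal A}\Big(\sum_it_i\chi_U(x_i)\Big)^2\ge n\|t\|^2 .$$

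**Proof.** Take $M=|\mathcal A|$ and $A_i=(\chi_U(x_i))_{U\in\mathcal A}$. These columns satisfy the hypotheses of Theorem 10. The inner product $\langle A_i,A_{i'}\rangle$ is the polynomial $Q=\sum_U\chi_U$ evaluated at the coordinatewise product of $x_i$ and $x_{i'}$. For fixed $i$, these products are independent and uniform.

By Bonami's inequality, $M^{-1}\sum_{i'\ne i}\langle A_i,A_{i'}\rangle^2$ has mean $n-1$ and variance at most $n9^{N'}$. The expected largest deviation is at most the square root of the sum of the $n$ variances. Hence $\iota\le n+n3^{N'}$.

For large $C_1$, the bound in Theorem 10 is at most $1/20$. By Markov's inequality, $\mathbf A^T\mathbf A\succeq(M/2)\mathrm{Id}\succeq n\,\mathrm{Id}$ with probability at least $0.9$. ∎

## C Technical Lemmas for the Reservoir

Let $\mathcal V(t)=\sigma^2+\beta^2+g^2M_0(t)$ and $H(t)=t-M_0(t)/M_1(t)$.

**Lemma 12.**

*(a) The map $\mathcal V$ has a unique fixed point $q$. It satisfies $\sigma^2<q\le C$ and $(\sigma^2+\beta^2)/q\le1-c$. For all $t\ge0$, $\ |\mathcal V(t)-q|\le(1-\sigma^2/q)|t-q|$.*

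*(b) The map $H$ is an increasing bijection of $[0,\infty)$, and*
$$\omega-1=\big(H(q)-\beta^2-\sigma^2\big)M_1(q)/M_0(q). \tag{5}$$
*For each $\sigma$, exactly one gain has $\Lambda=0$. These gains lie in a compact subset of $(0,\infty)$.*

*(c) The map $\Psi$ is increasing on $[-q,q]$. It is a power series with nonnegative coefficients that converges for $|r|\le q$, and it has a unique fixed point $r_*$ in $[0,q)$. The series $\psi$ has nonnegative coefficients and converges for $|y|\le D$. Moreover, $\rho\asymp\omega\asymp\psi_k\asymp1$, $\ \psi_j=0$ for $1<j<k$, and $|\Psi^{(k+1)}|\le C$.*

**Proof.** (a) A fixed point exists because $\mathcal V$ is continuous and bounded and $\mathcal V(0)>0$. The function $M_0(t)$ increases and $M_0(t)/t$ decreases. Therefore $|M_0(t)-M_0(q)|\le|t-q|\,M_0(q)/q$. Also
$$c\le g^2M_0(q)/q=1-(\sigma^2+\beta^2)/q .$$
This gives the stated inequalities, and uniqueness follows from the last one.

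(b) Let $z=\sqrt tZ$. Gaussian integration by parts and the identity $\phi''=-2\phi\phi'$ give
$$M_0'=M_1-2\,\mathbb E[\phi^2\phi'],\qquad M_1'=-\frac2t\,\mathbb E[z\phi\phi'^2].$$
Therefore
$$H'=\frac2{M_1}\Big(\mathbb E[\phi^2\phi']-\frac{M_0}{tM_1}\,\mathbb E[z\phi\phi'^2]\Big).$$
The Gaussian Poincaré inequality gives $M_0\le tM_1$. Also $|z|\phi'(z)<|\phi(z)|$ for $z\neq0$. Hence $H'>0$. We have $H(0)=0$, and $H(t)\to\infty$ because $M_1(t)\ge c/\sqrt t$ for $t\ge1$.

The relation $g^2=(q-\sigma^2-\beta^2)/M_0(q)$ gives (5). It also defines an increasing bijection between $q\in(\sigma^2+\beta^2,\infty)$ and $g\in(0,\infty)$. So the unique edge gain is $M_1(H^{-1}(\beta^2+\sigma^2))^{-1/2}$. This expression is positive and continuous for $\sigma\in[0,1]$.

(c) The power series is Mehler's expansion. Since $\phi$ is odd, $\Psi(0)=\beta^2$. Also $\Psi(q)=q-\sigma^2<q$. Convexity on $[0,q]$ then gives a unique fixed point. It satisfies $r_*\ge\beta^2$, and $r_*=0$ when $\beta=0$. Expanding around $r_*\ge0$ preserves the nonnegativity of the coefficients.

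For $j\ge1$, Gaussian integration by parts gives
$$\Psi^{(j)}(r)=g^2\,\mathbb E\,\phi^{(j)}(z)\phi^{(j)}(z'). \tag{6}$$
This proves the upper bounds. Since $\phi'>0$ and $q\le C$, it also shows that $\Psi$ is increasing and that $\rho,\omega\ge c$.

Suppose that $\beta>0$. With $Z'$ an independent copy of $Z$,
$$2\psi_2=g^2\,\mathbb E_{Z'}\big(\mathbb E_Z\,\phi''(\sqrt{r_*}Z'+\sqrt DZ)\big)^2 .$$
A Gaussian smoothing of $\phi''$ is never identically zero. So this expression is positive and continuous on the compact set $g\in I$, $\beta^2\le r_*\le C$, $0\le D\le C$.

Suppose that $\beta=0$. Then $\psi_2=0$ by symmetry, and $6\psi_3=g^2(\mathbb E\phi'''(\sqrt qZ))^2$. The expectation equals $\mathbb E[Z\phi''(\sqrt qZ)]/\sqrt q<0$ for $q>0$, and it equals $-2$ at $q=0$. So it is bounded away from zero on $[0,C]$. ∎

The correlation recursion will appear in two normalizations. Both have the form

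$$F_s(\xi)=ps+(1-p)R(\xi),\qquad s=\pm1, \tag{7}$$

where $0<p<1$, and $R$ is a nonconstant power series with nonnegative coefficients, $R(1)=1$ and $(1-p)R'(1)=\omega$. These maps preserve $[-1,1]$ and the open unit disc, and $|F_s'|\le\omega$ on both. Write $F_s=P_s\circ R$ with $P_s(y)=ps+(1-p)y$. Put $\bar\omega=\max(1,\omega)$.

**Lemma 13.** *(a) We have $P_s^\#(y)=\big(1+p\frac{1-sy}{1+sy}\big)^{-1}$. For a uniform sign $s$, $\ \mathbb E_sF_s^\#(\xi)\le1/(1+p)$.*

*(b) If $j\ge0$ and $e^{-j}\le\delta\le1$, then $\int_{-1}^1\min\{\delta/(1-\xi^2),\ \omega^j\}\,d\xi\le C(j+1)\delta$.*

**Proof.** (a) The formula follows from
$$1-P_s(y)^2=(1-p)(1-sy)\big(1+sy+p(1-sy)\big).$$
Put $w=\frac{1-y}{1+y}+\frac{1+y}{1-y}\ge2$. Then
$$\mathbb E_sP_s^\#(y)=\frac{2+pw}{2(1+p^2+pw)}.$$
This decreases in $w$ and equals $1/(1+p)$ at $w=2$. Finally, $R^\#\le1$ by Proposition 2.2.

(b) Let $\eta=(e\bar\omega)^{-j}$. The set $1-|\xi|\le\eta$ contributes at most $2e^{-j}$. The rest contributes at most $\delta\log(2/\eta)$. ∎

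## D Generalization Properties: Proof of Theorem 4

Let $w=\mathbb E_x[\chi_S(x)\varphi(x)]$. Then
$$\|w\|^2=\mathbb E_{x,x'}[K_m(x,x')\chi_S(x)\chi_S(x')],\qquad f_w(x)=\mathbb E_{x'}[K_m(x,x')\chi_S(x')].$$
Theorem 6 gives
$$\mathbb E\|w\|^2\le\lambda_S+\epsilon,\qquad\mathbb E\|f_w-\lambda_S\chi_S\|^2\le\epsilon^2. \tag{8}$$

**(a)** We use the regret argument of Cesa-Bianchi et al. [1996]. Put $v^*=w/\lambda_S$. Let $e_t$ and $e_t^*$ be the residuals of $v_{t-1}$ and $v^*$ at $x_t$. Since $\|\varphi(x)\|\le1$,
$$\|v_t-v^*\|^2-\|v_{t-1}-v^*\|^2\le-e_t(e_t-e_t^*)+\tfrac14e_t^2\le-\tfrac12e_t^2+(e_t^*)^2 .$$
Sum over $t$, take expectations, and use convexity and (8):
$$\mathbb E\mathcal L(f_{\bar v})\le\frac{2\,\mathbb E\|v^*\|^2}n+2\,\mathbb E\mathcal L(f_{v^*})\le\frac4{n\lambda_S}+\frac2{(n\lambda_S)^2}\le\frac6{n\lambda_S}.$$

**(b)** We have $\langle f_v,\chi_S\rangle=\langle v,w\rangle$, so the claim follows from (8).

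**(c)** By Theorem 6 and Markov's inequality, with probability at least $0.9$,
$$\sum_i\|K_m(x_i,\cdot)-K(x_i,\cdot)\|^2\le10n\epsilon^2 .$$
Assume this event and the event of Lemma 11. They hold together with probability at least $0.8$.

The oracle's predictor has the form $f=t_0+\sum_{i=1}^nt_iK_m(x_i,\cdot)$. Write $t=(t_1,\dots,t_n)$, and let $f_\infty$ be the same expression with $K$ in place of $K_m$. Then $\|f-f_\infty\|\le\sqrt{10n}\,\epsilon\|t\|$. For $U\neq\emptyset$, we have $\hat f_\infty(U)=\lambda_U\sum_it_i\chi_U(x_i)$. Cauchy–Schwarz, Parseval's identity and Lemma 11 give
$$|\hat f(S)|\le\sqrt n\,\|t\|\,(\lambda_S+\sqrt{10}\,\epsilon)\le0.1\sqrt n\,\|t\|\lambda_*,$$
$$\|f\|\ge\sqrt n\,\|t\|\,(\lambda_*-\sqrt{10}\,\epsilon)\ge0.9\sqrt n\,\|t\|\lambda_* .$$
Hence $|\hat f(S)|\le\|f\|/9$, and $\mathcal L(f)=1-2\hat f(S)+\|f\|^2\ge80/81$. The expected loss is at least $0.8\cdot80/81>3/4$. ∎

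## E Forward Correlation: Proof of Theorem 6

Let $J(t,t',r)=\mathbb E\phi(z)\phi(z')$ for centered Gaussians with variances $t,t'$ and covariance $r$. Gaussian interpolation shows that $J$ is Lipschitz on the cone of covariance matrices. By (4), $K=J(q,q,r_*+y_L)$.

**Step 1: Shared weights.** Fix $x,x'$, with states $h_l,h_l'$. Apply Gram–Schmidt to $h_1,h_1',\dots,h_{L-1},h_{L-1}'$ in this order. When a residual vanishes, choose a new orthogonal unit vector by a fixed measurable rule. This is possible because $m\ge2L$. Call the result $\mathbf U=[u_1,\dots,u_{2L-2}]$.

Each $u_i$ is determined by $\mathbf a,\mathbf b,\mathbf Wu_1,\dots,\mathbf Wu_{i-1}$, and it is orthogonal to the earlier vectors $u_{i'}$. Conditionally on these quantities, $\sqrt m\,\mathbf Wu_i$ is therefore standard Gaussian. It follows that
$$\mathbf Y=[\mathbf a,\mathbf b,\sqrt m\,\mathbf{WU}]\in\mathbb R^{m\times2L}$$
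has independent $N(0,1)$ entries. Moreover,
$$h_l=\phi(\mathbf Yw_l),\qquad w_l=\big(\sigma X_l,\ \beta,\ g\mathbf U^Th_{l-1}/\sqrt m\big),\qquad\|w_l\|\le C,$$
and the same holds for $h_l'$. Define
$$\Delta=\sup_{\|w\|,\|w'\|\le C}\Big|\tfrac1m\langle\phi(\mathbf Yw),\phi(\mathbf Yw')\rangle-J\big(\|w\|^2,\|w'\|^2,\langle w,w'\rangle\big)\Big|.$$
Take a net of mesh $1/m$, with at most $(Cm)^{4L}$ pairs. Passing to the net changes the expression by at most $C(1+\|\mathbf Y\|/\sqrt m)/m$. Hoeffding's inequality on the net gives $\mathbb E\Delta\le C\sqrt{L\log m/m}$. Since $\Delta$ is a supremum, it also controls the vectors $w_l,w_l'$, which depend on $\mathbf Y$.

**Step 2: A perturbed recursion.** Use (7) with $p=\sigma^2/q\ge c\sigma^2$ and $F_s(\xi)=ps+f(\xi)$, where $f(\xi)=\Psi(q\xi)/q$. The sequence $(r_*+y_l)/q$ follows this recursion exactly.

Step 1 gives $\big|\|w_{l+1}\|^2-\mathcal V(\|w_l\|^2)\big|\le C\Delta$. Let $l_1=\lceil L/2\rceil$. By Lemma 12(a), for $l\ge l_1$, both $\|w_l\|^2$ and $\|w_l'\|^2$ lie within
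$$\eta=C\big(L\Delta+e^{-pL/2}\big)$$
of $q$. Let $\tilde\xi_l$ be the point of $[-1,1]$ nearest to $\langle w_l,w_l'\rangle/q$. Then $|q\tilde\xi_l-\langle w_l,w_l'\rangle|\le\eta$. Also
$$\langle w_{l+1},w_{l+1}'\rangle=\sigma^2s_{l+1}+\beta^2+g^2\langle h_l,h_l'\rangle/m .$$
Since $J$ is Lipschitz and $q\ge\sigma^2$, we obtain $|\tilde\xi_{l+1}-F_{s_{l+1}}(\tilde\xi_l)|\le C\eta/\sigma^2$ for $l_1\le l<L$.

Put $\Phi_l=F_{s_L}\circ\dots\circ F_{s_{l+1}}$, with $\Phi_L$ the identity. Telescoping gives
$$|K_m-K|\le C\int_{-1}^1|\Phi_{l_1}'(\xi)|\,d\xi+\frac{C\eta}{\sigma^2}\sum_{l=l_1+1}^L\operatorname{Lip}(\Phi_l). \tag{9}$$
The signs $s_l$ are independent and uniform. Lemma 13(a) and the chain rule give $\mathbb E\Phi_{l_1}^\#(\xi)\le(1+p)^{-(L-l_1)}$. By Lemma 13(b), the first term of (9) has expectation at most $CLe^{-c\sigma^2L}$.

**Step 3: Lipschitz constants.** Let $\xi_i=F_{s_i}(\xi_{i-1})$ be any orbit in $[-1,1]$. We claim that
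$$s_i\ne s_{i+1}\quad\Longrightarrow\quad\min(|\xi_i|,|\xi_{i+1}|)\le1-c\sigma^2 .$$
If $s_i\xi_i\le0$, then $|\xi_i|=-p-s_if(\xi_{i-1})\le1-2p$. The same applies at time $i+1$. In the remaining case $s_{i+1}\xi_i<0<s_{i+1}\xi_{i+1}$. Since $f$ is increasing,
$$|\xi_{i+1}|=p+s_{i+1}f(\xi_i)\le p+f(0)=(\sigma^2+\beta^2)/q\le1-c .$$
This proves the claim.

Let $j=\lceil\log_2(16L/\epsilon^2)\rceil$. With probability at least $1-L2^{-j}\ge1-\epsilon^2/16$, the sequence $s$ has no run of $j+1$ equal signs. On this event, every orbit either ends within $j+1$ steps or reaches a point with $|\xi_i|\le1-c\sigma^2$ within $j+1$ steps. Up to that time, the derivative is at most $\bar\omega^{j+1}$. By Proposition 2.2, the remaining composition has derivative at most $1/(1-\xi_i^2)$. Hence, for every $l$,
$$\operatorname{Lip}(\Phi_l)\le C\sigma^{-2}\bar\omega^{j+1}\le\sigma^{-2}(2L/\epsilon)^C.$$

**Step 4: Conclusion.** We have $|K_m-K|\le2$ and $\sigma^{-2}\le L$. So (9) gives
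$$\mathbb E|K_m-K|\le\epsilon^2/8+(2L/\epsilon)^C\Big(e^{-c\sigma^2L}+\sqrt{\log m/m}\Big).$$
If $C_0$ is large enough, this is at most $\epsilon^2/2$ for every $\epsilon$-large pair. Finally, $\mathbb E(K_m-K)^2\le2\,\mathbb E|K_m-K|$. ∎

## F Backward Correlation: Proof of Theorem 7

We now use (7) with
$$p=\sigma^2/D,\qquad R(\xi)=\psi(D\xi)/\psi(D).$$
The sequence $\xi_l=y_l/D$ satisfies $\xi_0=0$ and $\xi_l=F_{s_l}(\xi_{l-1})$. Here $R(0)=0$, so $|R(\xi)|\le|\xi|$. Put $a=1-R'(0)$. Then $\rho=(1-p)(1-a)$. Define $B$ and $\underline\gamma$ as follows.

- If $p\ge1/512$, let $B=0$ and $\underline\gamma=\log(1+p)$.
- Otherwise let $\theta=p+\min(a,1/512)\le1/256$. Put $B=\sqrt\theta/p$ and $\underline\gamma=\theta-4\theta^{3/2}$.

We have $p+a\le\gamma\le C$. If $\gamma<1/512$, then $\gamma\ge\theta=p+a\ge1-\rho\ge\gamma-\gamma^2/2$. If $\gamma\ge1/512$, then $p+a\ge1-\rho\ge c$, and so $\underline\gamma\ge c$. In both cases $\underline\gamma\ge\max\{c\gamma,\gamma-C\gamma^{3/2}\}$. Also $\underline\gamma\le1$.

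**Lemma 14.** *For $|\xi|<1$ and a uniform sign $s$,*
$$\mathbb E_s\big[F_s^\#(\xi)\,e^{BF_s(\xi)^2}\big]\le e^{-\underline\gamma}e^{B\xi^2}.$$
*Moreover, $\mathbb Ee^{B\xi_l^2}\le e$ for every $l$.*

**Proof.** The case $B=0$ is Lemma 13(a). Otherwise put $\bar a=\min(a,1/512)$ and $y=R(\xi)$. We bound the three factors in turn.

*The nonlinearity.* If $|\xi|\le1/2$, then $j|\xi|^{j-1}\le2|\xi|$ for all $j\ge2$. Since $|y|\le|\xi|$, this gives
$$R^\#(\xi)\le|R'(\xi)|\le1-a(1-2|\xi|).$$
If $|\xi|>1/2$, we use $R^\#\le1$. In both cases,
$$R^\#(\xi)\le e^{-\bar a+2\bar a|\xi|}\le\exp\big(-\bar a+2\theta^{3/2}+\tfrac12\sqrt\theta\,\xi^2\big). \tag{10}$$

*The input.* For $|t|<1$ we have $\frac{1-t}{1+t}\ge\max(0,1-2t)$, and this maximum is at most $3$. Combine this with Lemma 13(a) and with $\log(1+w)\ge w-w^2/2$ for $w\ge0$:
$$P_s^\#(y)\le\exp\big(-p+2psy+\tfrac92p^2\big). \tag{11}$$

*The weight.* Since $Bp=\sqrt\theta$,
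$$BF_s(\xi)^2\le(B-\sqrt\theta)\xi^2+p\sqrt\theta+2\sqrt\theta(1-p)sy. \tag{12}$$

The total coefficient of $s$ in (11) and (12) is at most $4\sqrt\theta|\xi|$ in absolute value. Since $\cosh t\le e^{t^2/2}$, averaging over $s$ contributes at most $8\theta\xi^2$ to the exponent. The logarithm of the expectation in the lemma is therefore at most
$$-\theta+3\theta^{3/2}+\tfrac92\theta^2+\big(B-\tfrac12\sqrt\theta+8\theta\big)\xi^2 .$$
As $\sqrt\theta\le1/16$, this is at most $-\underline\gamma+B\xi^2$.

For the second claim, (12) gives
$$\mathbb E_se^{BF_s(\xi)^2}\le\exp\big(p\sqrt\theta+(B-\sqrt\theta+2\theta)\xi^2\big)\le\exp\big(p\sqrt\theta+(1-p/2)B\xi^2\big).$$
By Jensen's inequality, $\log\mathbb Ee^{B\xi_l^2}\le p\sqrt\theta+(1-p/2)\log\mathbb Ee^{B\xi_{l-1}^2}$. Since $\xi_0=0$, these logarithms never exceed $2\sqrt\theta\le1$. ∎

**Proof of Theorem 7.** Let $\tau=\min S$, $\ \xi^\pm=F_{\pm1}(\xi_{\tau-1})$ and $\Phi=F_{s_L}\circ\dots\circ F_{s_{\tau+1}}$. The kernel is a $C$-Lipschitz function of $\xi_L$. In $\lambda_S=\mathbb E_s[K\chi_S(s)]$, average first over $s_\tau$. This gives
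$$\lambda_S\le C\,\mathbb E|\Phi(\xi^+)-\Phi(\xi^-)|\le C\,\mathbb E\int_{\xi^-}^{\xi^+}|\Phi'(\xi)|\,d\xi .$$
The map $\Phi$ is independent of $\xi^\pm$. Applying Lemma 14 $T$ times gives $\mathbb E\Phi^\#(\xi)\le e^{B\xi^2-\underline\gamma T}$ for each fixed $\xi$. Also $|\Phi'|\le\omega^T$.

On $[\xi^-,\xi^+]$ we have $e^{B\xi^2}\le Y$, where $Y=e^{B(\xi^+)^2}+e^{B(\xi^-)^2}\ge1$. Lemma 14 gives $\mathbb EY=2\,\mathbb Ee^{B\xi_\tau^2}\le2e$. By Lemma 13(b),
$$\lambda_S\le C\,\mathbb EY\int_{-1}^1\min\Big\{\frac{e^{-\underline\gamma T}}{1-\xi^2},\ \omega^T\Big\}d\xi\le C(T+1)e^{-\underline\gamma T}.\qquad∎$$

## G Complexity of Parities: Proofs of Theorems 8, 9 and 5

**Proof of Theorem 8.** Put $y_{L+1}=\psi(y_L)$, so that $\lambda_U=g^{-2}\hat y_{L+1}(U)$ for $U\ne\emptyset$. As a function of $s$, each $y_l$ has nonnegative Fourier coefficients. Keep only the terms of order $1$ and $k$ in $\psi$. Proposition 2.1 gives
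$$\hat y_{l+1}(U)\ge\rho\,\hat y_l(U),\qquad\hat y_l(\{i\})\ge\sigma^2\rho^{l-i}\quad(i\le l\le L).$$
For a set $E$ of size $k-1$ that is disjoint from $U$, it also gives
$$\hat y_{l+1}(U\cup E)\ge\rho\,\hat y_l(U\cup E)+\psi_k\,\hat y_l(U)\prod_{i\in E}\hat y_l(\{i\}). \tag{13}$$

(a) Start from $U=\{\min S\}$ at time $\min S$, where the coefficient is at least $\sigma^2$. Split the rest of $S$, in increasing order, into $j=(N-1)/(k-1)$ groups of size $k-1$. Add each group $E$ by applying (13) at time $l=\max E$.

Since $k\le3$, such a step multiplies the coefficient by at least $\psi_k\sigma^{2k-2}\rho^{\max E-\min E}$. Each of the other steps multiplies it by at least $\rho$. There are $T+1$ steps in all, and the spreads of the groups add up to at most $l_0$. Hence
$$\hat y_{L+1}(S)\ge\sigma^{2N}\psi_k^{\,j}\rho^{T+1+l_0}.$$
The claim follows because $\rho,\psi_k\ge c$.

(b) Let $t_i=L+1-2d(j-i)$ for $0\le i\le j$. Consider all sets
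$$U=\{t_0\}\cup E_1\cup\dots\cup E_j,\qquad E_i\subset(t_{i-1},t_{i-1}+d],\quad|E_i|=k-1 .$$
There are $\binom d{k-1}^j$ of them. Write $U_i=\{t_0\}\cup E_1\cup\dots\cup E_i$. Iterating (13) over $t_{i-1}+d\le l<t_i$ gives
$$\hat y_{t_i}(U_i)\ge\sum_{l=t_{i-1}+d}^{t_i-1}\rho^{t_i-1-l}\,\psi_k\,\rho^{l-t_{i-1}}\hat y_{t_{i-1}}(U_{i-1})\,(\sigma^2\rho^{2d})^{k-1}\ge\nu\,\hat y_{t_{i-1}}(U_{i-1}).$$
Since $\hat y_{t_0}(U_0)\ge\sigma^2$ and $t_j=L+1$, the claim follows. ∎

**Proof of Theorem 9.** Let $p=\sigma^2/D$, and define
$$\alpha=\sum_{j\ge k}\psi_jD^{j-1},\qquad\alpha'=\sum_{j\ge k}(j-1)\psi_jD^{j-1}\ge\alpha .$$
The identities $\psi(D)/D=1-p$ and $\psi'(D)=\omega$ become
$$1-\rho=p+\alpha,\qquad\omega-1=\alpha'-p. \tag{14}$$
By Taylor's theorem and Lemma 12(c),
$$\alpha=\psi_kD^{k-1}(1+O(D)),\qquad\alpha'=(k-1)\psi_kD^{k-1}(1+O(D)), \tag{15}$$
and both remainders are nonnegative. Since $D\le C$, we get $\alpha'\asymp\alpha\asymp D^{k-1}$ and $p^{k-1}\alpha\asymp\sigma^{2k-2}\asymp\gamma_e^k$.

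(a) Both $|\omega-1|$ and $(p^{k-1}\alpha)^{1/k}$ are at most $C(p+\alpha)$. Conversely,
$$p+\alpha\le|\alpha'-p|+2\min(p,\alpha')\le|\omega-1|+2(p^{k-1}\alpha')^{1/k}.$$
Thus $1-\rho\asymp|\omega-1|+\gamma_e$. Since $\rho\asymp\omega\asymp1$, we also have $\gamma\asymp1-\rho$ and $|\Lambda|\asymp|\omega-1|$.

(b) By (a) and (14), both $p$ and $\alpha$ are $O(\gamma_e)$. In particular $D\to0$. Since $\omega\to1$, (5) gives $H(q)\to\beta^2$. Hence $q\to q_c$ and $g^2=\omega/M_1(q)\to1/M_1(q_c)$. By (6), $\psi_k\to\kappa$.

Let $(p_\infty,\alpha_\infty)$ be any limit point of $(p,\alpha)/\gamma_e$. Along the corresponding subsequence, (2), (14) and (15) give
$$\frac\gamma{\gamma_e}\to G:=p_\infty+\alpha_\infty,\qquad 2u_0=(k-1)\alpha_\infty-p_\infty,\qquad p_\infty^{k-1}\alpha_\infty=\frac{(k-1)^{k-1}}{k^k}.$$
Therefore
$$G+2u_0=k\alpha_\infty>0,\qquad G-\frac{2u_0}{k-1}=\frac{k\,p_\infty}{k-1}>0,$$
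and $G$ solves (3). So every limit point of $\gamma/\gamma_e$ equals $G(u_0)$. ∎

**Proof of Theorem 5.** By Theorem 4(a), any $n\ge12/\lambda_S$ gives expected loss at most $1/2$. The lower bound on $\lambda_S$ in Theorem 8(a) is uniform in $L$. This proves the bound on $n_{\rm SGD}$.

For the second bound, use Theorem 8(b) with $d=\lceil10+1/\gamma\rceil\asymp1/\gamma$. Put $\mu=3^{-(k-1)}\binom d{k-1}$. Then
$$\mu\ge3,\qquad\mu\asymp\gamma^{-(k-1)},\qquad\nu\asymp\gamma_e^k/\gamma .$$
It follows that $\mu\nu\ge c(\gamma_e/\gamma)^k$ and $\log\mu\ge c\log(2+1/\gamma)$. Hence $\nu\ge\mu^{-\zeta}$ when the constant in $\zeta$ is large enough. Theorem 9(a) gives $\gamma\ge c\gamma_e$, so $\mu\le C\sigma^{-3}$.

Given $n$, let $j\ge1$ be the least integer with $\mu^j\ge3C_1n\log(2n)$. For $L\ge2dj$, the family in Theorem 8(b) has sets of size $N'=1+(k-1)j$. It has $3^{N'-1}\mu^j\ge C_13^{N'}n\log(2n)$ members. Each member satisfies
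$$\lambda_U\ge c\sigma^2\mu^{-\zeta j}\ge\lambda_*:=\big(C\sigma^{-5}n\log(2n)\big)^{-\zeta},$$
and $\lambda_*$ does not depend on $L$.

Suppose that the bound $C(T+1)e^{-\underline\gamma T}$ of Theorem 7 is at most $\lambda_*/20$. By Theorem 4(c), the span oracle then has expected loss at least $3/4$ for all large $L$ and all $m$ large in terms of $L$. This cannot happen for $n=n_{\rm span}$. For that value of $n$ we therefore have
$$\underline\gamma T<\log\big(20C(T+1)\big)+\zeta\log\big(C\sigma^{-5}n\log(2n)\big).$$
Dividing by $\zeta\ge1$ completes the proof. ∎
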